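# Reweighting Cannot Replace Switching the Loss in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) with log-loss has a small-cost guarantee: when the optimal policy incurs no cost, its error after $n$ samples is of order $1/n$ rather than $1/\sqrt n$. We ask whether a learner with only a least-squares solver can obtain this guarantee by reweighting and relabeling its data. It cannot. For function classes of size $e^N$, every learner making at most $\exp(cN/\log^3 n)$ adaptive calls to a weighted least-squares oracle has worst-case error $\tilde\Omega(\sqrt{N/n})$, even at zero optimal cost. In contrast, $\exp(O(N\log^2 n))$ calls suffice for a small-cost bound. We also determine the best oracle-efficient rate for each power loss between squared loss and log-loss. Plain FQI attains it in every case.

## 1 Introduction

Value-based methods for batch reinforcement learning (RL) usually access their function class through a regression solver, and are called efficient if they invoke it few times. Ayoub et al. (2024) showed that FQI with a log-loss solver satisfies a *small-cost* bound, meaning that its error shrinks with the cost of the optimal policy. They also argued that the change of loss is necessary. Their evidence is an example of Foster and Krishnamurthy (2021) on which least squares converges slowly.

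That example concerns a single unweighted fit, but a least-squares solver can be used in many other ways. A learner can weight samples by estimated inverse variance, discard outliers, change labels, or generate many candidates and compare them by log-loss. Logistic regression itself is commonly solved by iteratively reweighted least squares. On a closed convex class, a least-squares call is a Euclidean projection, so polynomially many calls can minimize a smoothed log-loss. It is therefore natural to ask whether small-cost bounds require a different solver at all.

We show that for general classes they do. The table gives the worst-case error at zero optimal cost, for a fixed discount factor and up to logarithmic factors. Here $C$ is the concentrability coefficient and the class has at most $e^N$ members.

| Oracle | Number of calls | Error |
|---|---|---|
| Log-loss (Ayoub et al., 2024) | $O(\log n)$ | at most $CN/n$ |
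| Squared loss | from $\Theta(\log n)$ to $\exp(cN/\log^3n)$ | $\sqrt{CN/n}$, tight |
| Power loss, $0<\beta\le1$ | from $\Theta(\log n)$ to $\exp(cN/\log^3n)$ | $(CN/n)^{1/(1+\beta)}$, tight |
| Squared loss | $\exp(O(N\log^2n))$ | at most $CN/n$ |

We make three contributions. *(i)* We prove a lower bound for every learner built on a weighted least-squares oracle, allowing arbitrary queries and unlimited computation between them. It also holds for online contextual bandits. *(ii)* We give matching upper and lower bounds for a family of losses connecting squared loss to log-loss. *(iii)* We determine how many least-squares calls a small-cost bound requires, up to logarithmic factors in the exponent.

## 2 Preliminaries

We use the setting of Ayoub et al. (2024). A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a cost function $c\ge0$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\eta_1$. The discounted cost of every trajectory is at most one.

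Write $\bar v^\pi$ for the expected discounted cost of policy $\pi$ from $\eta_1$, and let $\bar v^\star=\min_\pi\bar v^\pi$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f^\wedge(s)=\min_af(s,a)$, and let $\pi_f$ be a policy attaining these minima. The optimal action-value function $q^\star$ is the unique fixed point of
$$(\mathcal Tf)(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)f^\wedge(s').$$
A distribution on $\mathcal S\times\mathcal A$ is *admissible* if it is the law of the state-action pair at some time under some, possibly nonstationary, policy started from $\eta_1$.

## 3 Problem Definition: Batch RL with a Regression Oracle

An *instance* consists of an MDP, a distribution $\mu$ on $\mathcal S\times\mathcal A$, and a finite ordered class $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$. Every instance satisfies the following conditions.

**Assumption 3.1 (Data).** The learner receives $n$ independent tuples $(S_i,A_i,C_i,S_i')$ with $(S_i,A_i)\sim\mu$, $C_i=c(S_i,A_i)$ and $S'_i\sim P(\cdot|S_i,A_i)$.

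**Assumption 3.2 (Concentrability).** Every admissible $\nu$ satisfies $\nu\le C\mu$.

**Assumption 3.3 (Realizability and completeness).** $q^\star\in\mathcal F$ and $\mathcal T\mathcal F\subseteq\mathcal F$.

The learner knows $\mathcal S$, $\mathcal A$, $\gamma$ and a number $N\ge\max\{1,\log|\mathcal F|\}$. It accesses $\mathcal F$ through an oracle.

**Definition 3.1 (Weighted regression oracle).** A query to the $\ell$-oracle is a finite list of pairs $x_i\in\mathcal S\times\mathcal A$, labels $y_i\in\mathbb R$ and weights $w_i\ge0$. The answer is the full table of values of the first $f\in\mathcal F$ that minimizes $\sum_iw_i\ell(f(x_i),y_i)$.

A learner with *budget* $Q$ makes at most $Q$ queries, whatever the answers, and then returns a policy. It may randomize, choose queries adaptively, and query pairs outside its dataset. Its policy need not be greedy for a member of $\mathcal F$.

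**Research question.** For fixed $\gamma$, FQI with log-loss achieves
$$\bar v^{\hat\pi}-\bar v^\star=\tilde O\Big(\sqrt{\bar v^\star CN/n}+CN/n\Big).$$
Can a learner with a squared-loss oracle and a polynomial budget achieve the same bound? If not, how close can it come?

**Additional notation.** We write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$ and $\|f\|_{2,\nu}^2=\mathbb E_\nu f^2$. Logarithms are natural.

## 4 FQI-β: Fitted Q-Iteration with a Power Loss

For $\beta\in(0,1]$, the *power loss* of a prediction $t\in[0,1]$ against a label $y$ is
$$\ell_\beta(t,y)=\frac{t^{1+\beta}}{1+\beta}-\frac{y\,t^\beta}{\beta}.$$
This is the loss associated with the density power divergence of Basu et al. (1998). Its derivative in $t$ is $(t-y)t^{\beta-1}$, so it estimates conditional means.

Up to terms that do not depend on $t$, the loss $\ell_1$ equals $(t-y)^2/2$, and the limit as $\beta\to0$ is $t-y\log t$. This limit is the Poisson form of log-loss, which also gives small-cost bounds (Bakhtiari et al., 2025).

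FQI-β is FQI (Ernst et al., 2005) with this loss. It obtains some $f_0\in\mathcal F$ from the oracle and computes
$$f_j\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^n\ell_\beta\big(f(S_i,A_i),\,C_i+\gamma f_{j-1}^\wedge(S_i')\big),\qquad j=1,\dots,k.$$
It returns $\pi_{f_k}$. Throughout, $k=\lceil\log(n)/(1-\gamma)\rceil$.

## 5 Theoretical Results

Our main theorem limits every way of using the oracle.

**Theorem 5.1.** *There is an absolute constant $c_0\ge1$, and for each $\beta\in(0,1]$ a constant $c_\beta>0$, such that the following holds. Let $\gamma\in(0,1)$ and $C\ge9$, and let $b\ge3$ and $n\ge Cb$ be integers. For every learner with an $\ell_\beta$-oracle and budget $e^b/12$, there is an instance with*
$$|\mathcal A|=3,\qquad \bar v^\star=0,\qquad\log|\mathcal F|\le c_0\,b\log^3n$$
*on which, with probability at least $1/4$, the returned policy satisfies*
$$\bar v^{\hat\pi}\ge c_\beta\,\gamma\,(Cb/n)^{1/(1+\beta)}.$$

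For example, fix $C$ and $\gamma$, and take $\beta=1$ and $b=\lceil\log^2n\rceil$. For large $n$, every learner with a polynomial budget has error $\Omega(\log(n)/\sqrt n)$. On the same instances, FQI with log-loss has error $\operatorname{polylog}(n)/n$.

More generally, if $3c_0\log^3n\le N\le n/C$, taking $b=\lfloor N/(c_0\log^3n)\rfloor$ gives the lower bounds in the table. The optimal policy's total cost has variance zero in these instances, so the theorem also excludes bounds whose leading term scales with that variance.

To state the upper bounds, fix $\delta\in(0,1)$ and define
$$\iota=N+\log(1/\delta),\qquad \mathcal E(\varepsilon)=\frac{\sqrt{\bar v^\star\varepsilon}}{(1-\gamma)^2}+\frac{\varepsilon}{(1-\gamma)^4}.$$

**Theorem 5.2.** *On every instance, with probability at least $1-\delta$, FQI-β satisfies*
$$\bar v^{\pi_{f_k}}-\bar v^\star=O(\mathcal E(\varepsilon)),\qquad \varepsilon=\Big(\frac{128\,C\iota}{\beta^2n}\Big)^{1/(1+\beta)}.$$

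At $\bar v^\star=0$, this matches Theorem 5.1 in $C$, $N$ and $n$, up to logarithmic factors. Thus one unweighted fit per iteration already gives the best rate available within the budget. For squared loss, a larger budget changes the answer.

**Theorem 5.3.** *Let $n\ge\max\{2,N\}$. There is a learner with a squared-loss oracle and budget $\exp(O(N\log^2n))$ that, on every instance and with probability at least $1-\delta$, achieves $\bar v^{\hat\pi}-\bar v^\star=O(\mathcal E(C\iota/n))$.*

Finally, letting the learner choose its own actions does not remove the obstacle.

**Theorem 5.4.** *Let $T\ge b\ge3$ be integers. For every online contextual bandit algorithm with an $\ell_\beta$-oracle and total budget $e^b/12$, there is a problem with i.i.d. contexts, three actions and Bernoulli costs such that:*

- *the mean cost function lies in a class with $\log|\mathcal F|\le c_0b\log^3T$;*
- *the optimal policy has cost zero;*
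- *the expected regret over $T$ rounds is at least $c_\beta T(b/T)^{1/(1+\beta)}$.*

For squared loss, the regret is $\Omega(\sqrt{bT})$.

### 5.1 Proof Sketch

We describe the proof of Theorem 5.1 for $\beta=1$. The details are in Appendix B. Each state-action pair leads to a costly failure with a small unknown probability. The class contains $q^\star$ and a fixed set of *decoys*. We show that the oracle keeps returning decoys, so its answers reveal nothing.

**Step 1: Spread the failure probabilities over all scales.** A construction with few values would not work. Any convex function agrees with a convex quadratic at three points. Hence, on a class with three known values in $(0,1)$, one weighted least-squares call minimizes log-loss exactly.

We use all dyadic values $t$ from $\tau\approx\sqrt{Cb/n}$ to $1$, with prior mass proportional to $t^{-2}$. At a pair where a failure was observed, the posterior mass of $t$ is about $\tau/t$.

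**Step 2: Bound what a query can gain from the failures.** Consider a quadratic score that vanishes at zero and has its peak $B$ at $\sigma$. Under this posterior, its positive part has mean $O(B(\tau/\sigma)\log n)$. However, with probability about $\tau/(R\sigma)$, the true value is $R\sigma$ and the score is about $-BR^2$. When $R$ is a large multiple of $\log n$, this penalty outweighs the gain.

The comparison works at every scale except the largest few, which have little mass. Consequently, whatever the weights and labels, a decoy can match the total gain by adjusting $O(b\log^2n)$ coordinates.

**Step 3: Match the other coordinates.** The remaining coordinates split into three groups, each distributed nearly as under the prior. A small hitting set for halfspaces supplies a decoy that scores at least as well as $q^\star$, except with probability $O(e^{-b})$. A union bound over the queries completes the argument.

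## 6 Related Works

**Losses and small-cost bounds.** The closest earlier result is Theorem 2 of Foster and Krishnamurthy (2021). It shows that the greedy policy of an unweighted least-squares fit can have error of order $n^{-1/2}$ when the optimal cost is $O(1/n)$. We borrow their idea of an incorrect function that wins by fitting rare observations. Wang et al. (2024) and Li et al. (2026) establish further limitations of particular loss minimizers. To our knowledge, no earlier lower bound on small-cost learning covers all uses of a regression oracle. Our upper bounds use the error propagation of Ayoub et al. (2024).

**Weighted least squares.** Weighted regression gives variance-dependent guarantees for linear models (Zhao et al., 2023) and sharp regret bounds under an eluder-type condition (Agarwal et al., 2023). Theorem 5.1 shows that obtaining small-cost bounds by this route requires some structure beyond a bound on $\log|\mathcal F|$.

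**Contextual bandits.** Agarwal et al. (2017) asked for efficient small-cost algorithms. Foster and Krishnamurthy (2021) gave one based on online log-loss regression, with regret $O(|\mathcal A|\log|\mathcal F|)$ at zero optimal cost. Simchi-Levi and Xu (2022) obtain regret $\tilde O(\sqrt{|\mathcal A|T\log|\mathcal F|})$ from an offline least-squares oracle. By Theorem 5.4, their dependence on $T$ and $\log|\mathcal F|$ is essentially optimal for that oracle even at zero optimal cost.

**Oracle complexity.** Treating the class as a black box follows Hazan and Koren (2016); see also Attias et al. (2026). Rohatgi and Foster (2025) study which regression oracles are needed for exploration in RL. Our hitting set is an $\varepsilon$-net in the sense of Haussler and Welzl (1987). The proof of Theorem 5.3 adapts the sample compression arguments of Moran and Yehudayoff (2016) and Hanneke et al. (2019).

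## 7 Conclusions

For general function classes, the advantage of log-loss cannot be recovered efficiently by reweighting least squares. Within the power family, the oracle's loss determines the best rate at zero optimal cost, and the exponent reaches one only in the log-loss limit.

Our lower bound is a black-box result. We leave open whether there is an explicit class with a polynomial-time least-squares solver on which small-cost learning is computationally hard. We also leave open the case of two actions, the exact logarithmic factors, and the optimal dependence on the horizon.

## Appendix A: Preliminary results

### A.1 A hitting set for separable objectives

**Lemma A.1.** *Let $\mathcal U$ and $\mathcal X$ be finite sets, let $d=|\mathcal U||\mathcal X|$, and let $\epsilon\in(0,1)$. For any distribution on $\mathcal U^{\mathcal X}$, there is a set $\mathcal N\subseteq\mathcal U^{\mathcal X}$ of size at most $\lceil(d+1)^2/\epsilon\rceil$ that intersects every set of probability at least $\epsilon$ of the form*
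$$\Big\{g:\sum_{x\in\mathcal X}\chi_x(g_x)\ge t\Big\},\qquad \chi_x:\mathcal U\to\mathbb R,\quad t\in\mathbb R.$$

*Proof.* Encode $g$ by the indicators $\mathbf 1\{g_x=u\}$. These sets become traces of halfspaces on a subset of $\{0,1\}^d$. Halfspaces have VC dimension $d+1$, so by Sauer's lemma there are at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ such sets.

Draw $\lceil(d+1)^2/\epsilon\rceil$ independent points. They miss a given set of probability at least $\epsilon$ with probability at most $e^{-(d+1)^2}$. By a union bound, some draw misses none. ∎

### A.2 Error propagation

For $f,g\ge0$, let $H(f,g)=\sup_{\nu\text{ admissible}}\|\sqrt f-\sqrt g\|_{2,\nu}$. We use two results of Ayoub et al. (2024), valid for all $[0,1]$-valued $f$ and $g$. The first is the contraction proved in their Appendix B.2:
$$H(\mathcal Tf,\mathcal Tg)\le\sqrt\gamma\,H(f,g).\tag{1}$$
The second combines their Lemma 5.2 and Proposition 5.3:
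$$\bar v^{\pi_f}-\bar v^\star=O\Big(\frac{H(f,q^\star)\sqrt{\bar v^\star}}{1-\gamma}+\frac{H(f,q^\star)^2}{(1-\gamma)^2}\Big).\tag{2}$$

**Lemma A.2.** *Suppose that $\varepsilon\ge1/n$ and that $f_0,\dots,f_k\in\mathcal F$ satisfy $H(f_j,\mathcal Tf_{j-1})^2\le\varepsilon$ for all $j\in[k]$. Then $\bar v^{\pi_{f_k}}-\bar v^\star=O(\mathcal E(\varepsilon))$.*

*Proof.* By (1) and the triangle inequality, $H(f_j,q^\star)\le\sqrt\varepsilon+\sqrt\gamma H(f_{j-1},q^\star)$. Since $H(f_0,q^\star)\le1$ and $\gamma^k\le1/n$, we get $H(f_k,q^\star)\le3\sqrt\varepsilon/(1-\gamma)$. Now apply (2). ∎

## Appendix B: Proofs of Theorems 5.1 and 5.4

We first construct the instances and state a proposition about a single query. We then deduce the two theorems, and prove the proposition last.

### B.1 The instances

**Parameters.** For an integer $L\ge2$, put $\theta=2^{-L}$ and $\tau=\theta^{1/\beta}$. Choose the least $L\ge2$ for which
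$$\tau\theta=\tau^{1+\beta}\le\frac{Cb}{96n}.\tag{3}$$
Minimality and $Cb\le n$ give
$$\tau\ge4^{-1/\beta}\Big(\frac{Cb}{96n}\Big)^{1/(1+\beta)},\qquad K:=L+1=O(\log n).\tag{4}$$
Let $R$ be the power of two in $[96K,192K)$. Set
$$r=24R^2b,\qquad\alpha=e^{-(K+2)b},\qquad m=4n^2,\qquad\mathcal X=[m]\times[3].$$

**Prior.** Let $\mathcal U=\{0,\theta,2\theta,4\theta,\dots,1\}$. On its $K$ positive elements, define the probability distribution
$$\rho^+(u)=\frac{\kappa\theta}{u},\qquad\kappa=\frac1{2-\theta}\in(1/2,1).$$
Let $\bar p=1/(2\,\mathbb E_{\rho^+}[U^{-1/\beta}])$. Since $\theta$ is the smallest positive element and $\rho^+(\theta)>1/2$, we have $\tau/2\le\bar p\le\tau$. Define a distribution $\rho$ on $\mathcal U$ by
$$\rho(0)=1/2,\qquad\rho(u)=\bar p\,u^{-1/\beta}\rho^+(u)\quad(u>0).$$
If $U\sim\rho$ and $Y\sim\operatorname{Bernoulli}(U^{1/\beta})$, then $\mathbb P(Y=1)=\bar p$, and the law of $U$ given $Y=1$ is $\rho^+$.

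Draw $u^\star\in\mathcal U^{\mathcal X}$ independently across $s\in[m]$, as follows. Choose a pattern uniformly from $\{000,011,101,110\}$, and replace each $1$ by an independent draw from $\rho(\cdot\mid U>0)$. The three coordinates at $s$ have law $\rho$ and are pairwise independent. At least one of them is zero.

**MDP.** The states are the *contexts* $[m]$, a failure state $\top$ and an absorbing state $\bot$. The initial distribution is uniform on $[m]$. From $x\in\mathcal X$, the process moves to $\top$ with probability $p_x=(u_x^\star)^{1/\beta}$ and otherwise to $\bot$. Every action at $\top$ costs one and leads to $\bot$. All other costs are zero. Every context has an action with $p_x=0$, so $\bar v^\star=0$.

Let $\mu$ give mass $1/(Cm)$ to each pair in $\mathcal X$, and mass $(1-3/C)/6$ to each of the other six pairs. The latter mass is at least $1/C$ because $C\ge9$. Thus Assumption 3.2 holds.

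**Function class.** Let $\mathcal N$ be given by Lemma A.1 for the product distribution $\rho^{\otimes\mathcal X}$ and $\epsilon=\alpha^4$. The decoy set $\mathcal G$ consists of all vectors in $\mathcal U^{\mathcal X}$ that differ from some member of $\mathcal N$ in at most $r$ coordinates. It does not depend on $u^\star$.

For $g\in\mathcal U^{\mathcal X}$, define
$$f_g(x)=\gamma g_x^{1/\beta}\quad(x\in\mathcal X),\qquad f_g(\top,\cdot)=1,\qquad f_g(\bot,\cdot)=0.$$
Let $\mathcal F=\{f_g:g\in\mathcal G\cup\{u^\star\}\}$, with the decoys listed first in a fixed order. We have $\mathcal Tf_g=f_{u^\star}=q^\star$ for every $g$, so Assumption 3.3 holds. Moreover,
$$\log|\mathcal F|\le\log(2|\mathcal N|)+r\log\big(3m(K+1)+1\big)=O(b\log^3n).$$

**Queries.** Call $\psi:[0,1]\to\mathbb R$ a *score* if $\psi(u)=u\phi(u)$ for a concave, nonincreasing function $\phi$ on $[0,1]$.

Group the terms of an $\ell_\beta$-query by state-action pair. Up to a constant, the negative of its objective at $f_g$ is
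$$\Psi(g)=\sum_{x\in\mathcal X}\psi_x(g_x),\qquad\psi_x(u)=u\,(z_x-w_xu^{1/\beta}),$$
for some $z_x\in\mathbb R$ and $w_x\ge0$. Each $\psi_x$ is a score because $1/\beta\ge1$.

**Histories.** A *history* lists the sampled pairs in $\mathcal X$ and records which led to failure. Let $n'$ be its length and $I$ its set of failed pairs. The history is *regular* if its contexts are distinct and
$$4n'\tau\theta\le b,\qquad\theta|I|\le b.$$

**Proposition B.1.** *Fix a regular history, and draw $u^\star$ from the corresponding posterior. For any fixed scores $(\psi_x)_{x\in\mathcal X}$,*
$$\mathbb P\Big(\Psi(u^\star)>\max_{g\in\mathcal G}\Psi(g)\Big)\le6e^{-b}.$$

*Proof of Theorem 5.1.* Draw $u^\star$ from the prior and then draw the data. Alongside the real run, consider a *decoy run* with the same data and random seed, in which the oracle optimizes over decoys only. The two runs coincide unless $u^\star$ strictly beats every decoy on some query of the decoy run.

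The expected length of the history is $3n/C$, and the expected number of failures is at most $3n\tau/C$. By (3) and Markov's inequality, the two inequalities defining regularity fail with probabilities at most $1/8$ and $1/32$. A context repeats with probability at most $n^2/(2m)=1/8$. So the history is regular with probability at least $5/8$.

Condition on the seed and on a dataset with a regular history. All queries of the decoy run, and its output $\hat\pi$, are now fixed. By Proposition B.1 and a union bound over at most $e^b/12$ queries, the two runs coincide with conditional probability at least $1/2$.

For each unsampled context $s$, let $Z_s$ be the probability that $\hat\pi$, started at $s$, first chooses an action with $p_{(s,a)}>0$. Under the posterior, these variables are independent, lie in $[0,1]$ and have mean $1/2$. There are at least $3m/4$ of them. Chebyshev's inequality gives
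$$\mathbb P\Big(\sum_sZ_s<m/4\Big)\le\frac{m/4}{(m/8)^2}=\frac{16}m\le\frac1{10}.$$
Outside this event, $\bar v^{\hat\pi}\ge\gamma\tau/4$, since every positive $p_x$ is at least $\tau$.

The real run therefore returns a policy of cost at least $\gamma\tau/4$ with probability at least $\frac58(\frac12-\frac1{10})=\frac14$. This is an average over $u^\star$, so the same bound holds for some fixed $u^\star$. Now use (4). ∎

*Proof of Theorem 5.4.* Use the same prior and decoys, setting $n=T$ and $C=1$ in (3). Contexts are uniform on $[m]$ and costs are $\operatorname{Bernoulli}(p_x)$. The class consists of the functions $x\mapsto g_x^{1/\beta}$ for $g\in\mathcal G\cup\{u^\star\}$. Couple the real and decoy runs by giving them the same seed, contexts and cost vectors.

In the decoy run, each action depends only on the seed and the observations so far. Thus, given the seed and the complete history, the likelihood of $u^\star$ is the product of the observed Bernoulli likelihoods, as in the batch case. Proposition B.1 shows that, given a regular history, the two runs coincide with probability at least $1/2$.

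The contexts are distinct with probability at least $7/8$. Conditional on this event, the decoy run's total cost $|I|$ is $\operatorname{Binomial}(T,\bar p)$. Under the same conditioning, (3) gives
$$\mathbb E\big[|I|\mathbf 1\{\theta|I|>b\}\big]\le\frac\theta b\,\mathbb E|I|^2\le T\bar p\,\frac{\theta(T\tau+1)}b\le\frac{T\bar p}2.$$
Also, $4T\tau\theta\le b$. Hence the real run has expected cost at least $\frac12\cdot\frac78\cdot\frac{T\bar p}2\ge T\tau/10$. The optimal cost is zero, so this is its expected regret. Fix $u^\star$ by averaging and use (4). ∎

### B.2 Matching the score on the failures

The next lemma shows that overwriting $r$ coordinates compensates for the change from $\rho$ to $\rho^+$ on all of $I$.

**Lemma B.2.** *Let $(\psi_x)_{x\in I}$ be scores, where $\theta|I|\le b$. Put $B_x=\max_{u\in\mathcal U}\psi_x(u)\ge0$, and let $J$ consist of the $\min\{r,|I|\}$ indices with largest $B_x$. There is a coupling of $U\sim(\rho^+)^{\otimes I}$ and $V\sim\rho^{\otimes I}$ such that, with probability at least $1-2e^{-b}$,*
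$$\sum_{x\in I}\psi_x(U_x)\le\sum_{x\in J}B_x+\sum_{x\in I\setminus J}\psi_x(V_x).$$

*Proof.* The density of $\rho(\cdot\mid U>0)$ relative to $\rho^+$ is decreasing, so the former distribution is stochastically smaller. Independently for each $x$, couple $U'_x\sim\rho(\cdot\mid U>0)$ and $U_x\sim\rho^+$ so that $U'_x\le U_x$. Set $V_x$ to $0$ or $U'_x$ according to an independent fair coin.

Let $\xi_x=\psi_x(U_x)-\psi_x(V_x)$. Since $\psi_x(u)/u$ is nonincreasing,
$$\xi_x\le(1-V_x/U_x)\,\psi_x(U_x)\le\psi_x(U_x)_+.\tag{5}$$
We must show that
$$\sum_{x\in I\setminus J}\xi_x\le\sum_{x\in J}\big(B_x-\psi_x(U_x)\big).\tag{6}$$
Every term on the right is nonnegative, so (6) holds if $J=I$. Otherwise, let $B_*=\min_{x\in J}B_x$. If $B_*=0$, then (6) follows from (5). Assume from now on that $B_*>0$, and set $\lambda=4/(R^2B_*)$.

*The left side of (6).* We claim that
$$\mathbb Ee^{\lambda\xi_x}\le1+\theta\qquad(x\in I\setminus J).\tag{7}$$
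Drop the subscript and write $\psi(u)=u\phi(u)$. If $B=0$, then (7) follows from (5). Otherwise, choose $\sigma\in\mathcal U$ with $\psi(\sigma)=B$. Then $\sigma>0$ and $\phi(\sigma)=B/\sigma$.

First we show that $\psi(u)\le3Bu/\sigma$ on $\mathcal U$. If $\sigma=\theta$, this follows from $\psi(0)=0$ and $\psi\le B$ on $\mathcal U$. If $\sigma>\theta$, then $\sigma/2\in\mathcal U$, so $\phi(\sigma/2)\le2B/\sigma$. Monotonicity and concavity give
$$\phi(u)\le\phi(0)\le2\phi(\sigma/2)-\phi(\sigma)\le3B/\sigma.$$
Since $\mathbb E_{\rho^+}U=\kappa\theta K$, it follows that
$$\mathbb E\,\psi(U)_+\le3B\kappa\theta K/\sigma.\tag{8}$$
As $\lambda B\le1$, (5) also gives $e^{\lambda\xi}\le1+2\lambda\psi(U)_+$.

If $R\sigma>1$, then (8) and $\lambda B\le4/R^2$ yield
$$\mathbb Ee^{\lambda\xi}\le1+6\lambda B\theta KR\le1+24\theta K/R\le1+\theta.$$

If $R\sigma\le1$, then both $2\sigma$ and $R\sigma$ belong to $\mathcal U$. From $\psi(2\sigma)\le B$ we get $\phi(2\sigma)-\phi(\sigma)\le-B/(2\sigma)$. Concavity then implies
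$$\psi(R\sigma)\le R\sigma\Big(\frac B\sigma-(R-1)\frac B{2\sigma}\Big)\le-\frac{BR^2}4.$$
The event $E=\{U=R\sigma,\ V=0\}$ has probability $\kappa\theta/(2R\sigma)$. On this event, $\xi=\psi(R\sigma)$. Using $\lambda BR^2/4\le1$ and $e^{-z}\le1-z/2$ for $z\in[0,1]$, we obtain
$$e^{\lambda\xi}\le1+2\lambda\psi(U)_+-\frac{\lambda BR^2}8\mathbf 1_E.$$
By (8) and $R\ge96K$,
$$\mathbb Ee^{\lambda\xi}\le1+\frac{\lambda B\kappa\theta}\sigma\Big(6K-\frac R{16}\Big)\le1.$$
This proves (7).

By independence, $\mathbb E\exp(\lambda\sum_{x\in I\setminus J}\xi_x)\le e^{\theta|I|}\le e^b$. Markov's inequality shows that, except with probability $e^{-b}$, the left side of (6) is at most $2b/\lambda=bR^2B_*/2$.

*The right side of (6).* For any score, concavity gives $\phi(2\theta)\ge\frac23\phi(\theta)+\frac13\phi(4\theta)$. Therefore
$$B\ge\psi(2\theta)\ge\tfrac43\psi(\theta)+\tfrac16\psi(4\theta).$$
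At least one of $\psi(\theta)$ and $\psi(4\theta)$ is thus at most $2B/3$. Both points have $\rho^+$-mass at least $1/8$.

The $r$ terms on the right of (6) are independent, and each is at least $B_*/3$ with probability at least $1/8$. By a Chernoff bound, at least $r/16$ of them are this large, except with probability $e^{-r/64}\le e^{-b}$. Their sum is then at least $rB_*/48=bR^2B_*/2$. Together with the bound on the left side, this proves (6). ∎

### B.3 Hiding the optimal function: Proof of Proposition B.1

Order the three pairs at each context, putting the sampled pair first if there is one. Partition $\mathcal X$ into four groups:

- $\mathcal X_0=I$;
- $\mathcal X_1$ contains the remaining first pairs;
- $\mathcal X_2$ and $\mathcal X_3$ contain the second and third pairs, respectively.

Contexts are independent under the posterior, and each group contains at most one pair from each context. So the coordinates of $u^\star$ within each group are independent. We will not need independence between groups for $u^\star$.

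**A decoy with a high score.** Take $J$ from Lemma B.2. Let $\chi_x$ be the constant $B_x$ for $x\in J$, and let $\chi_x=\psi_x$ otherwise. Put $\Phi_i(g)=\sum_{x\in\mathcal X_i}\chi_x(g_x)$, and draw $G\sim\rho^{\otimes\mathcal X}$.

Let $t_i$ be the largest number with $\mathbb P(\Phi_i(G)\ge t_i)\ge\alpha$. Since $\Phi_i(G)$ takes finitely many values, $t_i$ exists and
$$\mathbb P(\Phi_i(G)>t_i)<\alpha.\tag{9}$$
The four variables $\Phi_i(G)$ are independent. Hence $\sum_i\Phi_i(G)\ge\sum_it_i$ with probability at least $\alpha^4$, and some $g\in\mathcal N$ satisfies the same inequality. Overwriting each coordinate $x\in J$ of this $g$ with a maximizer of $\psi_x$ over $\mathcal U$ gives a decoy with $\Psi\ge\sum_it_i$.

Consequently, $u^\star$ can beat every decoy only if one of the events
$$E_i=\Big\{\sum_{x\in\mathcal X_i}\psi_x(u_x^\star)>t_i\Big\},\qquad i=0,1,2,3,$$
occurs. We bound their probabilities separately.

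**Group 0.** These coordinates have posterior law $\rho^+$. Lemma B.2 and (9) give $\mathbb P(E_0)\le2e^{-b}+\alpha\le3e^{-b}$.

**Groups 2 and 3.** Each context was sampled at most once, at its first pair. By pairwise independence, that observation does not change the marginal law of either other pair. These coordinates therefore have law $\rho$, and (9) gives $\mathbb P(E_2),\mathbb P(E_3)\le\alpha\le e^{-b}$.

**Group 1.** Relative to $\rho^{\otimes\mathcal X_1}$, the posterior has density
$$W=\prod_x\frac{1-p_x}{1-\bar p},$$
where the product is over sampled pairs that did not fail. For $p=U^{1/\beta}\le U$, we have
$$\mathbb E_\rho p^2=\bar p\,\mathbb E_{\rho^+}p\le\tau\theta K.$$
Since $\bar p\le1/2$ and the history is regular, the second moment of $W$ under the product prior satisfies
$$\mathbb EW^2\le\Big(1+\frac{\operatorname{Var}_\rho(p)}{(1-\bar p)^2}\Big)^{n'}\le e^{4n'\tau\theta K}\le e^{Kb}.$$
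By Cauchy–Schwarz and (9), $\mathbb P(E_1)\le\sqrt{\alpha e^{Kb}}=e^{-b}$.

The four bounds sum to $6e^{-b}$. ∎

## Appendix C: Proofs of the upper bounds

Fix $f,g\in\mathcal F$. For one sample, write
$$X=(S,A),\qquad Y=c(X)+\gamma g^\wedge(S'),\qquad t=f(X),\qquad p=(\mathcal Tg)(X).$$
Then $Y\in[0,2]$ and $\mathbb E[Y|X]=p$. Completeness gives $p\in[0,1]$, and we have $\operatorname{Var}(Y|X)\le2p$.

### C.1 Power losses: Proof of Theorem 5.2

The excess loss is
$$Z=\ell_\beta(t,Y)-\ell_\beta(p,Y)=D-(Y-p)\Delta,$$
where
$$D=\int_p^t(z-p)z^{\beta-1}dz,\qquad\Delta=\frac{t^\beta-p^\beta}\beta.$$
Both $D$ and $|\Delta|$ lie in $[0,1/\beta]$.

Suppose that $M=\max\{t,p\}>0$. Then
$$2D\ge(t-p)^2M^{\beta-1},\qquad|t^\beta-p^\beta|\le|t-p|M^{\beta-1}.$$
Also, $(t-p)^2\ge M(\sqrt t-\sqrt p)^2$ and $(\sqrt t-\sqrt p)^2\le M\le1$. These inequalities imply
$$p\Delta^2\le2D/\beta^2,\qquad|\sqrt t-\sqrt p|^{2+2\beta}\le2D.\tag{10}$$
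Both are trivial when $M=0$.

Set $\lambda=\beta^2/8$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (10), gives
$$\mathbb E[e^{-\lambda Z}|X]\le e^{-\lambda D+2\lambda^2p\Delta^2}\le e^{-\lambda D/2}\le1-\lambda D/4.$$
Therefore
$$\mathbb P\Big(\sum_{i=1}^nZ_i\le0\Big)\le\exp(-n\beta^2\,\mathbb E_\mu D/32).$$
Take a union bound over $(f,g)\in\mathcal F^2$. With probability at least $1-\delta$, every pair with $\sum_iZ_i\le0$ satisfies $\mathbb E_\mu D\le64\iota/(\beta^2n)$. By completeness, this includes each pair $(f_j,f_{j-1})$.

For any admissible $\nu$, Jensen's inequality, (10) and concentrability give
$$\big\|\sqrt{f_j}-\sqrt{\mathcal Tf_{j-1}}\big\|_{2,\nu}^2\le(2C\,\mathbb E_\mu D)^{1/(1+\beta)}\le\varepsilon.$$
Lemma A.2 completes the proof. ∎

### C.2 Covering the class by least squares: Proof of Theorem 5.3

Write $x_i=(S_i,A_i)$.

**Lemma C.1.** *With $\exp(O(N\log^2n))$ least-squares calls, one can compute $\widehat{\mathcal F}\subseteq\mathcal F$ such that every $f\in\mathcal F$ has some $\hat f\in\widehat{\mathcal F}$ with $\max_i|\hat f(x_i)-f(x_i)|\le n^{-2}$.*

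*Proof.* Let $d=\lceil3N\rceil\le3n$, $d'=2\lceil9\log n\rceil+1$ and $\zeta=1/(8n^3)$. All queries have unit weights.

In the first stage, query every list of $d$ sample points with labels in $\{0,\zeta,2\zeta,\dots,1\}$. In the second stage, for every $d'$-tuple of first-stage answers, query all $n$ points with the tuple's pointwise median as labels. Let $\widehat{\mathcal F}$ be the set of second-stage answers. The number of calls is at most
$$2\big(n(8n^3+1)\big)^{dd'}=\exp(O(N\log^2n)).$$

Fix $f\in\mathcal F$. Say that $g$ *errs* at $x$ if $|g(x)-f(x)|>2\sqrt d\,\zeta$. If a first-stage list is labeled by the rounded values of $f$, its answer has total squared error at most $d\zeta^2$. That answer errs nowhere on the list.

Fix any distribution on the sample points. Since $|\mathcal F|(2/3)^d<1$, some list of $d$ points contains an error point of every $g\in\mathcal F$ that errs with probability above $1/3$. Hence some first-stage answer errs with probability at most $1/3$.

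By the minimax theorem, there is a distribution over first-stage answers under which the error probability is at most $1/3$ at every sample point. Draw $d'$ answers independently from it. By Hoeffding's inequality, their median errs at a given point with probability at most $e^{-d'/18}<1/n$. So some median errs at no sample point.

Against this median, $f$ has total squared error at most $4nd\zeta^2$, and so does the second-stage answer. That answer differs from $f$ by at most $4\sqrt{nd}\,\zeta\le n^{-2}$ at every sample point. ∎

The learner computes $\widehat{\mathcal F}$ and runs FQI over it by enumeration. Writing $\tilde z=(z+1/n)/3$, it uses the smoothed log-loss
$$\ell(t,y)=-\tilde y\log\tilde t-(1-\tilde y)\log(1-\tilde t).$$
For $y\in[0,2]$, this loss is $n$-Lipschitz in $t\in[0,1]$. By Lemma C.1, the total empirical loss of $f_j$ exceeds that of $\mathcal Tf_{j-1}$ by at most one.

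We finish with the usual Hellinger argument for log-loss, as in Foster and Krishnamurthy (2021). For fixed $f,g\in\mathcal F$, let $Z=\ell(t,Y)-\ell(p,Y)$. The quantity $e^{-Z/2}$ is convex in $\tilde Y\in[0,1]$, and $\mathbb E[\tilde Y|X]=\tilde p$. Hence
$$\mathbb E[e^{-Z/2}|X]\le\sqrt{\tilde t\tilde p}+\sqrt{(1-\tilde t)(1-\tilde p)}\le1-\tfrac12\Big(\sqrt{\tilde t}-\sqrt{\tilde p}\Big)^2.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every pair $(f,g)$ with $\sum_iZ_i\le1$ satisfies
$$\mathbb E_\mu\Big(\sqrt{\tilde t}-\sqrt{\tilde p}\Big)^2\le\frac{1+4\iota}n.$$
Finally, $|\sqrt t-\sqrt p|\le\sqrt3\,|\sqrt{\tilde t}-\sqrt{\tilde p}|+n^{-1/2}$. Concentrability now gives $H(f_j,\mathcal Tf_{j-1})^2\le32C\iota/n$ for every $j$, and Lemma A.2 proves the theorem. ∎
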